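# A SUPERLINEAR ε-SUBGRADIENT METHOD FOR CONVEX PROBLEMS WITH A SOLUTION, AND A MATCHING LOWER BOUND ON THE CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-subgradient method of Bertsekas and Mitter minimizes any closed proper convex function on $R^n$ that is bounded below, and its guaranteed rate is linear. We modify the method by using center-of-gravity cuts to select the base point and the metric of the direction-finding problem. The new method starts from a ball in the relative interior of the domain and solves at most three auxiliary problems per iteration. Whenever the minimum is attained, the iterates converge, and the error in value after $k$ iterations is at most $\exp(-ck^2/n)$ for all large $k$, with $c>0$ absolute. No smoothness, growth or uniqueness is assumed. For functions whose domain is a cube and $n\ge2$, this rate is optimal, apart from $c$, among all methods that observe entire ε-subdifferentials and perform exact line searches. All bounds count auxiliary problems, not arithmetic operations.

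## 1. General remarks

Descent methods for nondifferentiable convex functions are usually shown to be fast only when the function grows sufficiently quickly near its minimum or has some smooth structure. The ε-subgradient method of Bertsekas and Mitter [1] is an exception. It finds each direction from an auxiliary problem over an ε-subdifferential, and it converges linearly, for suitable parameters, on every closed proper convex function that is bounded below. This paper determines how fast a method built on such auxiliary problems can be.

The main theorem of [1], Proposition 3 there, states that the values tend to the infimum. It also states that the iterates approach the solution set if that set is nonempty and bounded, and converge if it is a single point. Replacing the ε-subdifferential by approximations led to bundle methods, for which see Hiriart-Urruty and Lemaréchal [3]. For methods of this family, Correa and Lemaréchal [4] proved convergence of the iterates without uniqueness, and Robinson [5] proved linear convergence under a growth condition. Superlinear methods that exploit additional structure have been given by Mifflin and Sagastizábal [6] and by Gebken and Ulbrich [7], among others.

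The closest earlier work is that of Nurminski [8], who also assumes an exactly solved auxiliary problem, namely a projection onto the epigraph of the conjugate function. His method converges superlinearly in the general convex case, and quadratically or finitely under growth conditions. A similar mechanism underlies the Newton–Dinkelbach method, studied by Schaible [9] and Radzik [10]. Thus neither superlinear convergence nor convergence of the iterates is new in itself. In our setting the Newton argument gives an error of order $(C/k)^k$, as recalled in Proposition 1. We know of no earlier bound of order $\exp(-ck^2)$ that is free of growth assumptions, and of no lower bound for methods with access to ε-subdifferentials.

We prove both. If the minimum is attained, the $k$th iteration of our method multiplies the error by at most a constant times $(1-1/e)^{k/n}$. For convex functions from the cube $[-1,1]^n$ to $[0,1]$, with $n\ge2$, the optimal number of ε-subdifferentials and line searches needed for a small error $\delta$ is of order

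$$\min\left\{\frac{\log(1/\delta)}{\log\log(1/\delta)},\ \sqrt{n\log(1/\delta)}\right\}.$$

With ordinary subgradients the corresponding number is of order $n\log(1/\delta)$ [14].

The method combines the step of [1] with the center-of-gravity cuts of Levin [11] and Newman [12] and with space dilation in the sense of Shor [13]. It differs from the algorithm of [1] in that its steps need not start at the current iterate. The lower bound uses nested boxes, as do Nemirovski and Yudin [14], and a hidden random string, as do Braun, Guzmán and Pokutta [15]. Its new ingredient is a way to hide the minimum from an entire ε-subdifferential, which is a nonlocal object.

In § 2 we state the method and prove its convergence. In § 3 we discuss its auxiliary problems. In § 4 we prove the lower bound.

## 2. The dilated ε-subgradient method

Let $f:R^n\to(-\infty,+\infty]$ be convex, lower semicontinuous and not identically $+\infty$, with $f_*=\inf f>-\infty$. These are the assumptions of [1]. Let $M$ be the possibly empty set of minimizers, $|\cdot|$ the Euclidean norm, and $B$ the closed unit ball.

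Leaving aside a one-point domain, we may restrict $f$ to the affine hull of its domain, translate and rescale, so that

$$B\subset\operatorname{dom}f. \tag{1}$$

This places no restriction on $f$. It does mean that the method is given a starting ball, where [1] needs only a starting point.

For $b\in\operatorname{dom}f$ and $\varepsilon\ge0$, the ε-subdifferential is

$$\partial_\varepsilon f(b)=\{g\mid f(z)\ge f(b)-\varepsilon+\langle g,z-b\rangle\text{ for all }z\}.$$

It contains $0$ exactly when $f(b)-\varepsilon\le f_*$. For $\varepsilon>0$ it is nonempty, closed and convex, and its support function is [2, p. 220]

$$\sigma(y)=\sup_{g\in\partial_\varepsilon f(b)}\langle g,y\rangle=\inf_{\lambda>0}\frac{f(b+\lambda y)-f(b)+\varepsilon}{\lambda}. \tag{2}$$

Fix a norm $\|\cdot\|$, a *base point* $b\in\operatorname{dom}f$, and a *level* $\ell$ with $f_*<\ell<f(b)$. Put $\varepsilon=f(b)-\ell$. Let $y$ minimize $\sigma$ subject to $\|y\|=1$, and let $\lambda$ attain the infimum in (2). We call $p=b+\lambda y$ a *step from $b$ at level $\ell$*. For the Euclidean norm, $y$ is the direction recommended in [1].

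Two properties of steps are needed. The first contains the Newton–Dinkelbach argument.

**PROPOSITION 1.** *A step exists. Every step $p$, with $r=\|p-b\|$, satisfies $f(p)<\ell$ and*

$$f(z)\ge f(p)-(\ell-f(p))\left(\frac{\|z-b\|}{r}-1\right)\quad\text{for all }z. \tag{3}$$

*In particular, $p$ is a point of $\{z\mid f(z)\le f(p)\}$ nearest to $b$. If $\bar x\in M$, then*

$$f(p)-f_*\le\left(1-\frac{r}{\|\bar x-b\|}\right)(\ell-f_*). \tag{4}$$

*If, moreover, $p_1,\dots,p_k$ are steps from $b$ in the same norm, at levels satisfying $\ell_{j+1}\le f(p_j)$, then*

$$f(p_k)-f_*\le\left[\left(\frac{\|\bar x-b\|}{\|p_1-b\|}\right)^{1/k}-1\right]^k(\ell_1-f_*). \tag{5}$$

*Proof.* The function $\psi(z)=(\ell-f(z))/\|z-b\|$ is upper semicontinuous for $z\ne b$ and is positive somewhere. It is negative near $b$ because $f$ is lower semicontinuous. Its upper limit at infinity is at most $0$ because $f$ is bounded below. Hence it attains a positive maximum, and by (2) its maximizers are exactly the steps.

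The inequality $\psi(z)\le\psi(p)$ is (3), which is also clear for $z=b$. Taking $z=\bar x$ gives (4).

For (5), put $r_j=\|p_j-b\|$ and $\tau_j=\ell_j-f(p_j)$ for $j\le k$. Put $r_{k+1}=\|\bar x-b\|$ and $\tau_{k+1}=f(p_k)-f_*$. By (3), the $r_j$ are nondecreasing and

$$\tau_{j+1}\le\tau_j\,(r_{j+1}/r_j-1),\qquad j=1,\dots,k.$$

If some factor vanishes, (5) is trivial. Otherwise multiply these inequalities, use $\tau_1\le\ell_1-f_*$, and apply Jensen's inequality to the concave function $u\mapsto\log(e^u-1)$ at the points $\log(r_{j+1}/r_j)$. Q.E.D.

By (4), a step is effective when the level set and the minimizer are at nearly the same distance from $b$, in relative terms. A remote base point would achieve this, but the domain may not contain one. The next proposition shows that a point of $B$ serves equally well once the level set is thin in a single direction, provided that space is dilated in that direction.

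**PROPOSITION 2.** *Let $D\ge1$, $\bar x\in M$ and $f_*<f(x)<\infty$, with $|\bar x|\le D$ and $|x|\le D$. Let $|w|=1$, $\langle w,x\rangle\le0$ and $0<\omega<1/(25D^2)$. Suppose that*

$$|\langle w,z-x\rangle|\le\omega\,(1+2|z-x|)\quad\text{whenever }f(z)\le f(x). \tag{6}$$

*Then $f(w)>f(x)$, and every step $p$ from $w$ at level $f(x)$ in the norm*

$$\|z\|=(\langle w,z\rangle^2+\omega|z|^2)^{1/2} \tag{7}$$

*satisfies $f(p)-f_*\le25D^2\omega\,(f(x)-f_*)$.*

*Proof.* Put $t=D^2\omega$ and $\theta=\langle w,w-x\rangle\ge1$. Let $f(z)\le f(x)$, and write $s=|z-w|$ and $v=\langle w,z-x\rangle$. Since $|z-x|\le s+2D$, (6) gives $|v|\le\omega(5D+2s)$. Therefore

$$\begin{aligned}
\|z-w\|^2=(\theta-v)^2+\omega s^2
&\ge\theta^2-10\theta D\omega+\omega(s^2-4\theta s)\\
&\ge\theta^2-10\theta D\omega-4\theta^2\omega\\
&\ge\theta^2(1-14t)>0.
\end{aligned}$$

In particular $z\ne w$, so $f(w)>f(x)$. By (1), $f(w)$ is finite, and the step is defined. The displayed lower bound applies to $z=p$.

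For $z=\bar x$ we have $s\le2D$ and $|v|\le9t$. Hence

$$\|\bar x-w\|^2\le(\theta+9t)^2+4t\le\theta^2(1+11t)^2.$$

It follows that

$$\frac{\|p-w\|}{\|\bar x-w\|}\ge\frac{(1-14t)^{1/2}}{1+11t}\ge(1-14t)(1-11t)\ge1-25t.$$

Now apply (4). Q.E.D.

A thin direction can be produced by reducing the volume of a set that localizes the level set. This leads to the following algorithm.

**DILATED ε-SUBGRADIENT METHOD.**

*Step 1.* If $0\in\partial f(0)$, stop. Otherwise find $z_0$ with $f(z_0)<f(0)$, for example by searching opposite to the subgradient of least norm. Let $x_1$ be a Euclidean step from $0$ at level $f(z_0)$. Set $P_1=R^n$ and $k=1$.

*Step 2.* Set $R_k=\max\{1,2|x_k|\}$ and $K_k=P_k\cap R_kB$. Let $c_k$ be the center of gravity of $K_k$. Find $g_k\ne0$ and $u_k\in\operatorname{dom}f$ such that

$$f(z)<f(u_k)\quad\text{implies}\quad\langle g_k,z-c_k\rangle\le0. \tag{8}$$

Set $P_{k+1}=\{z\in P_k\mid\langle g_k,z-c_k\rangle\le0\}$.

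*Step 3.* Let $\omega_k$ be the least width of $K_k$. Let $w_k$ be a unit vector along which this width is attained, with its sign chosen so that $\langle w_k,x_k\rangle\le0$. If $f(w_k)\le f(x_k)$, set $p_k=w_k$. Otherwise let $p_k$ be a step from $w_k$ at level $f(x_k)$ in the norm (7) defined by $w_k$ and $\omega_k$.

*Step 4.* Let $x_{k+1}$ be a Euclidean step from $0$ at level

$$\ell_k=\min\{f(x_k),f(u_k),f(p_k)\}.$$

Increase $k$ by one and go to Step 2.

Every level used is the value of $f$ at a known point. If a step cannot be taken because its ε-subdifferential contains $0$, that point is a minimizer and the method stops.

Step 2 can always be carried out. If $c_k$ is interior to $\operatorname{dom}f$, take $u_k=c_k$ and $g_k\in\partial f(c_k)$, and stop at $c_k$ if $g_k=0$. Otherwise take $u_k=x_k$ and let $g_k$ separate $c_k$ from $\operatorname{dom}f$. An alternative that uses only ε-subgradients is given in § 3.

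We can now state the main result. Put $q=1-1/e$.

**PROPOSITION 3.** *Let $f$ be closed, proper, convex and bounded below, and normalized by (1). Either the method stops at a minimizer, or it generates an infinite sequence $\{x_k\}$ for which:*

(a) *The values $f(x_k)$ decrease strictly to $f_*$.*

*Suppose also that $M$ is nonempty, bounded or not. Let $\bar x$ be its point of least Euclidean norm, and put $D=\max\{1,|\bar x|\}$. Then:*

(b) *The sequence $\{x_k\}$ converges to $\bar x$.*

(c) *For every $k\ge1$,*

$$f(x_{k+1})-f_*\le1600D^6q^{(k-1)/n}\,(f(x_k)-f_*), \tag{9}$$

*and consequently*

$$f(x_{k+1})-f_*\le(1600D^6)^k\,q^{k(k-1)/(2n)}\,(f(0)-f_*). \tag{10}$$

(d) *For every $k\ge1$, independently of the dimension,*

$$f(x_k)-f_*\le\big[(|\bar x|/|x_1|)^{1/k}-1\big]^k(f(0)-f_*).$$

*If the method stops, (c) and (d) hold for the iterates generated up to that point.*

*Proof.* By Proposition 1, $f(x_{k+1})<\ell_k\le f(x_k)$, and $x_k$ is the point of least norm in

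$$C_k=\{z\mid f(z)\le f(x_k)\}.$$

The sets $C_k$ decrease, so $|x_k|$ and $R_k$ are nondecreasing. Since $f(x_{k+1})<f(u_k)$, induction and (8) give $C_k\subset P_k$.

The set $K_1$ is a ball, and $K_{k+1}$ contains the part of $K_k$ on one side of a hyperplane through its center of gravity. Thus every $K_k$ is compact and convex with nonempty interior, and the method is well defined.

To prove (a), apply (3) to Step 4. For every $z$,

$$f(z)\ge f(x_{k+1})-\big(f(x_k)-f(x_{k+1})\big)\frac{|z|}{|x_1|}.$$

The values $f(x_k)$ have a finite limit. Letting $k\to\infty$ shows that this limit is at most $f(z)$, which proves (a).

Now suppose that $M$ is nonempty. Since $\bar x\in C_k$, we have $|x_k|\le|\bar x|$ and $R_k\le2D$. By (a) and lower semicontinuity, every cluster point of $\{x_k\}$ lies in $M$. Such a point has norm at most $|\bar x|$ and so equals $\bar x$. This proves (b). Part (d) is (5) applied to the Euclidean steps from $0$.

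For (c) we first bound the volume of $K_k$. Put $\kappa=2R_{k+1}/R_k-1\ge1$. The map $z\mapsto x_k+(z-x_k)/\kappa$ sends $P_k$ into itself. If $|z|\le R_{k+1}$, the image of $z$ has norm at most

$$(1-1/\kappa)R_k/2+R_{k+1}/\kappa=R_k.$$

Hence $\operatorname{vol}(P_k\cap R_{k+1}B)\le\kappa^n\operatorname{vol}K_k$.

By Grünbaum's theorem [16], a hyperplane through the center of gravity of a convex body leaves at least the fraction $1/e$ of its volume on each side. The cut in Step 2 therefore removes at least $e^{-1}\operatorname{vol}K_k$, and

$$\operatorname{vol}K_{k+1}\le(\kappa^n-1/e)\operatorname{vol}K_k.$$

For $v\ge1$ we have $qv^2-v+1/e=(v-1)(qv+q-1)\ge0$. Also $\kappa\le(R_{k+1}/R_k)^2$. Consequently

$$\operatorname{vol}K_{k+1}\le q\,(R_{k+1}/R_k)^{4n}\operatorname{vol}K_k.$$

Since $\operatorname{vol}K_1\le R_1^{4n}\operatorname{vol}B$, it follows that

$$\operatorname{vol}K_k\le q^{k-1}R_k^{4n}\operatorname{vol}B.$$

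The support function of $K_k-K_k$ is the width function of $K_k$, so $K_k-K_k\supset\omega_kB$. The Rogers–Shephard inequality [17] states that $\operatorname{vol}(K-K)\le\binom{2n}{n}\operatorname{vol}K$ for every convex body $K$ in $R^n$. As $\binom{2n}{n}\le4^n$, we obtain

$$\omega_k\le4R_k^4q^{(k-1)/n}\le64D^4q^{(k-1)/n}. \tag{11}$$

Finally, let $z\in C_k$. The point

$$z'=x_k+\frac{z-x_k}{1+2|z-x_k|}$$

lies in $P_k$ and has norm at most $R_k/2+1/2\le R_k$. Both $z'$ and $x_k$ therefore lie in $K_k$, and $|\langle w_k,z'-x_k\rangle|\le\omega_k$. This is (6) for $x_k$, $w_k$ and $\omega_k$.

If $25D^2\omega_k<1$, Proposition 2 and $f(x_{k+1})<f(p_k)$ give

$$f(x_{k+1})-f_*\le25D^2\omega_k\,(f(x_k)-f_*).$$

If $25D^2\omega_k\ge1$, the same inequality holds by monotonicity. Together with (11) this proves (9), and multiplication gives (10). Q.E.D.

By (10), when the minimum is attained the initial error is reduced by a factor $\delta\in(0,1)$ within

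$$O\big(n\log(2D)+\sqrt{n\log(1/\delta)}\big) \tag{12}$$

iterations, with an absolute constant. The function enters this count only through $D$, and all base points lie in the ball of radius $2D$.

## 3. Practical aspects of the dilated method

The dilation does not change the nature of the auxiliary problem. Write the norm (7) as $\|z\|^2=\langle z,Hz\rangle$, where $H=ww^T+\omega I$. Let $\bar g$ minimize $\langle g,H^{-1}g\rangle$ over $\partial_\varepsilon f(b)$, and let $\nu^2$ be the minimum, with $\nu>0$.

Optimality gives $\langle g,H^{-1}\bar g\rangle\ge\nu^2$ on that set. Hence $y=-H^{-1}\bar g/\nu$ satisfies $\|y\|=1$ and $\sigma(y)=-\nu$. Every $y'$ with $\|y'\|=1$ satisfies $\sigma(y')\ge\langle\bar g,y'\rangle\ge-\nu$, so $y$ is the required direction. In terms of the conjugate function $f^*$, the vector $\bar g$ solves

$$\text{minimize}\quad|g|^2-\frac{\langle w,g\rangle^2}{1+\omega}\qquad\text{subject to}\quad f^*(g)-\langle g,b\rangle+\ell\le0.$$

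This is problem (17) of [1] with a rank-one change in the squared objective. The reductions given there for sums, maxima and linear compositions concern the constraint, and so they still apply.

The method needs no description of $\operatorname{dom}f$ beyond (1). Whether $c_k$ is an interior point can be read from the restriction of $f$ to a line through $0$ and $c_k$. If it is not, the following lemma supplies the cut.

**LEMMA.** *Let $\varepsilon>f(0)-f_*$, and let $c$ not be an interior point of $\operatorname{dom}f$. For $b=0$ and $y=c$, the supremum in (2) is attained at some $g\ne0$ and the infimum at some $\lambda\in(0,1]$. Moreover, $f(z)<f(\lambda c)$ implies $\langle g,z-c\rangle\le0$.*

*Proof.* Since $f$ is bounded near $0$, the set $\partial_\varepsilon f(0)$ is compact, and the supremum is attained.

Since $0$ is interior to the domain and $c$ is not, $f(\lambda c)=+\infty$ for $\lambda>1$. The numerator in (2) is at least $\varepsilon-f(0)+f_*>0$. The quotient is thus positive and lower semicontinuous on $(0,1]$, and it tends to $+\infty$ at $0$. It attains its infimum, and

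$$\lambda\langle g,c\rangle=f(\lambda c)-f(0)+\varepsilon>0.$$

For every $z$ we then have

$$f(z)\ge f(0)-\varepsilon+\langle g,z\rangle=f(\lambda c)+\langle g,z-\lambda c\rangle\ge f(\lambda c)+\langle g,z-c\rangle.$$

Q.E.D.

A suitable $\varepsilon$ need be found only once: double $\varepsilon$ until $0\in\partial_\varepsilon f(0)$, and then double it again. After that, an iteration requires at most three problems over subdifferentials or ε-subdifferentials, and a bounded number of one-dimensional searches.

The step in Step 3 may be inexact. Suppose that $\psi(p_k)$ is at least $1-\eta_k$ times the maximum of $\psi$, where $0\le\eta_k<1$. Then (4) holds with $(1-\eta_k)r$ in place of $r$, and the factor in (9) increases by at most $\eta_k$.

The proof of Proposition 3 also remains valid if $\ell_k$ is replaced by any smaller known value of $f$. One may therefore run the algorithm of [1] alongside and use its values. This retains its linear rate when the infimum is not attained.

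As in [1] and [8], the estimates concern the number of auxiliary problems. Each of these is a convex program whose difficulty depends on $f$. We have not counted the work of solving them or of computing $c_k$ and $w_k$, and we make no claim about running time.

## 4. Optimality of the rate

We now allow a method to see much more than the algorithm of § 2 uses. Let $Q_0=[-1,1]^n$. There are two kinds of queries, and computation between queries is unrestricted.

- A *line query* names a line and receives the entire restriction of $f$ to it.
- A *level query* names $x\in Q_0$ and a real number $\ell$, and receives the entire set

$$G_f(x,\ell)=\{g\mid f(z)\ge\ell+\langle g,z-x\rangle\text{ for all }z\}.$$

For $\varepsilon\ge0$ and $\ell=f(x)-\varepsilon$, this set is $\partial_\varepsilon f(x)$. When $\operatorname{dom}f=Q_0$, the model thus covers every way of choosing base points, tolerances, and directions from ε-subdifferentials. Let $E_N$ be the infimum of $f-f_*$ over the lines named in the first $N$ queries, with $E_N=+\infty$ if there are none. A proposed solution can be included at the cost of one further query.

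Some bound on the base points is necessary for any lower bound. Suppose that $f$ is finite everywhere, $\bar x\in M$, $0\notin M$ and $g\in\partial f(0)$. A Euclidean step from $sg/|g|$ at level $f(0)$ has $r\ge s$. By (4), it multiplies the error by at most $|\bar x|/s$, and $s>0$ is arbitrary.

**PROPOSITION 4.** *Let $m$ be an integer with $1\le m\le n/2$, let $X\supset Q_0$ be closed and convex, and put*

$$\gamma_N=(256m)^{-N}\,2^{-N^2/m}.$$

*Consider the functions $f$ that equal $h$ on $X$ and $+\infty$ elsewhere, where $h$ is convex and 1-Lipschitz on $R^n$, maps $Q_0$ into $[0,1]$, and attains its minimum in $Q_0$.*

(a) *For every deterministic method there is such an $f$ with $E_N\ge\gamma_N$ for all $N$.*

(b) *For every randomized method and every $N$ there is such an $f$ with $E_N\ge\gamma_{8N}$ with probability at least $1/2$.*

*Proof.* The function will be determined by a sequence of digits $\xi_1,\xi_2,\dots$. Each digit $\xi_j$ consists of two signs and a bit $\beta_j\in\{0,1\}$. The signs locate the minimizers, and the bits locate the minimum value.

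*The boxes.* Write $j-1=im+s$ with $0\le s<m$, and put $\mu_j=4^{-i}/(4m)$. Halve $Q_{j-1}$ in coordinates $2s+1$ and $2s+2$, and let $Q_j'$ be the closed quarter selected by the two signs. Obtain $Q_j$ by moving all $2n$ faces of $Q_j'$ inward by $\mu_j$.

These boxes are nonempty. Indeed, suppose that all sides of $Q_{im}$ have length at least $2\cdot4^{-i}$. During the next $m$ stages each side is halved at most once and loses at most $4^{-i}/2$ through the inward moves. Its length therefore remains at least $2\cdot4^{-i-1}$.

Let $d_j(z)$ be the distance from $z$ to $Q_j$ in the maximum norm. Then $\{z\mid d_j(z)<\mu_j\}$ is the interior of $Q_j'$.

*The function.* Starting from $a_0=0$ and $W_0=t_0=1$, define

$$\alpha_j=\frac{W_{j-1}}{32},\qquad W_j=\frac{\alpha_j\mu_j}{2},\qquad a_j=a_{j-1}+\frac{\beta_jW_{j-1}}{2},\qquad t_j=a_j+W_j.$$

The numbers $\alpha_j$ and $W_j$ decrease and do not depend on the digits. We have

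$$W_N=\prod_{j=1}^N\frac{\mu_j}{64}\ge\gamma_N,\qquad t_j\le a_j+\alpha_j,\qquad a_j+3\alpha_j\le t_{j-1}. \tag{13}$$

In particular, the intervals $[a_j,t_j]$ are nested. Put

$$h_j=a_j+\alpha_jd_j,\qquad h=\sup_{j\ge1}h_j.$$

The function $h$ is convex and 1-Lipschitz. On $Q_0$ we have $d_j\le2$, so $0\le h\le1$ there by (13). The minimum of $h$ is $\lim a_j$ and is attained on $\bigcap Q_j$. Thus $f_*\le t_j$ for every $j$.

For $i>j$ we have $d_i\le d_j+2$. By (13),

$$h_i\le a_i+3\alpha_i+\alpha_i(d_j-1)\le t_j+\alpha_j\max\{d_j-1,0\}\le\max\{t_j,h_j\}.$$

Hence the function $F_j=\max\{f,t_j\}$ equals $\max\{t_j,h_1,\dots,h_j\}$ on $X$. It depends only on the first $j$ digits.

*Line queries.* Say that $\xi_j$ *evades* a line if the line misses the interior of $Q_j'$. In that case $d_j\ge\mu_j$ on the line, and so

$$f\ge a_j+2W_j=t_j+W_j\ge f_*+W_j\quad\text{on the line}. \tag{14}$$

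Thus $f$ and $F_j$ give the same answer.

Whatever the earlier digits are, at least one of the four pairs of signs evades a given line. To see this, project the line onto the plane of the two halved coordinates. The projection is a line or a point, and it cannot meet all four open quadrants about the projected center of $Q_{j-1}$.

*Level queries.* Say that $\xi_j$ evades $(x,\ell)$ if the distance from $\ell$ to $[a_j,t_j]$ is at least $4\alpha_j$. The two possible intervals are separated by $W_{j-1}/2-W_j\ge8\alpha_j$. So, whatever the earlier digits are, at least one value of $\beta_j$ evades the query. We claim that evasion implies

$$G_f(x,\ell)=G_{F_j}(x,\ell). \tag{15}$$

One inclusion follows from $f\le F_j$. For the other, let $A$ be an affine function with $A(x)=\ell$ and $A\le F_j$, and suppose that $A(z)>f(z)$ for some $z$. Then $F_j(z)=t_j$ and

$$a_j\le h_j(z)\le f(z)<A(z)\le t_j.$$

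It follows that $|\ell-A(z)|\ge4\alpha_j$ and $d_j(z)<W_j/\alpha_j=\mu_j/2$. In particular $z\in Q_0$, so $\|x-z\|_\infty\le2$.

The two points

$$z^\pm=z\pm\frac{\mu_j}{4}(x-z)$$

therefore satisfy $d_j(z^\pm)<\mu_j$. They lie in $Q_{j-1}\subset X$, where $h_i=a_i\le a_j$ for $i<j$. Hence

$$F_j(z^\pm)<a_j+2W_j.$$

At one of these two points, however, $A$ has the value

$$A(z)+\frac{\mu_j}{4}|\ell-A(z)|>a_j+\alpha_j\mu_j=a_j+2W_j.$$

This contradicts $A\le F_j$ and proves (15).

*Choice of the digits.* We have shown that if $\xi_j$ evades a query, the answer is determined by $\xi_1,\dots,\xi_j$. Against a deterministic method, choose each $\xi_j$ in turn to evade the $j$th query. All answers are correct for the resulting function $f$, and (14) gives $E_N\ge W_N\ge\gamma_N$. This proves (a).

For (b), choose the digits independently and uniformly, and fix the random choices of the method. Put $J_0=0$, and let $J_k$ be the first index greater than $J_{k-1}$ whose digit evades the $k$th query. By induction, that query is determined by the digits up to $J_{k-1}$. Each later digit evades it with conditional probability at least $1/4$.

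The expectation of $J_N$ is therefore at most $4N$. By Markov's inequality, $J_N\le8N$ with probability at least $1/2$. In that event (14) gives $E_N\ge W_{8N}\ge\gamma_{8N}$. Averaging over the random choices of the method shows that some fixed sequence of digits satisfies (b). Q.E.D.

Take $X=Q_0$ and $m=\lfloor n/2\rfloor$. Part (a) shows that, for $n\ge2$, the exponent $k^2/n$ in (10) cannot be improved by more than a constant factor. In particular, no deterministic method in this model converges quadratically on all Lipschitz convex functions on a square. We can also determine the complexity uniformly in the dimension.

**PROPOSITION 5.** *Consider the closed convex functions with domain $Q_0$ and values in $[0,1]$ on $Q_0$. Let $N(n,\delta)$ be the least number of queries with which a deterministic method can guarantee a point $x$ with $f(x)-f_*\le\delta$. Put $L=\log(1/\delta)$. There are absolute constants $c,C,\delta_0>0$ such that, for all $n\ge2$ and $0<\delta\le\delta_0$,*

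$$c\min\{L/\log L,\sqrt{nL}\}\le N(n,\delta)\le C\min\{L/\log L,\sqrt{nL}\}.$$

*The lower bound also holds for randomized methods that succeed with probability at least $2/3$.*

*Proof.* Suppose that $N$ queries suffice, and add a line query through the output. Apply Proposition 4(b) to these $N+1$ queries, with $N'=8(N+1)$ and $m=\min\{\lfloor n/2\rfloor,N'\}$. We obtain $\delta\ge\gamma_{N'}$, and hence

$$L\le N'\log(256N')+N'+3N'^2/n.$$

Either the first two terms together or the last term is at least $L/2$. This gives the lower bound once $L$ exceeds an absolute constant.

For the upper bound, first take $g\in\partial f(0)$. We may suppose that $0$ is not a minimizer. Let $b$ be a vertex of $Q_0$ with $\langle g,b\rangle=\|g\|_1$, so that $f(b)>f(0)$. Take steps from $b$ in the maximum norm, with $\ell_1=f(0)$ and $\ell_{j+1}=f(p_j)$, and stop if a minimizer is reached.

Since $f(p_1)<f(0)$, we have $\langle g,p_1\rangle\le0$, and therefore $\|p_1-b\|_\infty\ge1$. Every minimizer is within distance $2$ of $b$. By (5),

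$$f(p_k)-f_*\le(2^{1/k}-1)^k\le k^{-k}.$$

Each step uses one level query and one line query, so $N(n,\delta)=O(L/\log L)$.

It remains to show that $N(n,\delta)=O(\sqrt{nL})$. If $L\le n\log^2(2n)$, then $L/\log^2L=O(n)$, and the bound just proved suffices. Otherwise use the method of § 2. Here $B\subset Q_0$ and $D\le\sqrt n$. The domain is known, and each iteration uses a bounded number of queries. By (12), the total is

$$O\big(n\log(2n)+\sqrt{nL}\big)=O(\sqrt{nL}).$$

Q.E.D.

## 5. Conclusions

With suitable base points and a rank-one change of metric, the auxiliary problem of Bertsekas and Mitter yields convergent iterates and an error of order $\exp(-ck^2/n)$ for every closed proper convex function that attains its minimum. On a cube of dimension at least two, no method based on ε-subdifferentials and line searches has a better worst-case order. The best constant $c$ has not been determined. It also remains to identify classes of problems for which the smaller number of auxiliary problems gives a saving in computing time.
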